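# Randomized Arnoldi iteration in floating-point arithmetic: the Hadamard sketch needs quadratically many rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of the randomized Arnoldi iteration require the sketching matrix to embed the Krylov space that is actually computed. Because of rounding errors, this space depends on the sketch. We ask how many rows are then needed, and answer the question for the subsampled randomized Hadamard transform. In exact arithmetic, $O(m\log m)$ rows suffice for $m$ basis vectors. In $t$-bit arithmetic with rounding to nearest, where $C\log m\le t\le m/10$, the worst-case answer is $m^2t$, up to logarithmic factors.

The lower bound is attained by a fixed matrix of condition number at most 3, and no adversary chooses the rounding errors. On this matrix the sketched orthogonality and factorization tests are passed while the basis is ill-conditioned. Randomized GMRES reports a small residual for a solution that is worse than the zero vector.

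## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $m\ll n$. The randomized Arnoldi iteration seeks a basis $Q=[q_1,\dots,q_m]$ of $\mathcal K_m(A,b)=\operatorname{span}\{b,\dots,A^{m-1}b\}$ and a Hessenberg matrix $H$ such that
$$A[q_1,\dots,q_{m-1}]=QH,\qquad (\Theta Q)^{\mathrm T}\Theta Q=I,$$
where $\Theta\in\mathbb R^{k\times n}$ is random. Balabanov and Grigori introduced it in [1]. In [2] they extended it through the randomized block Gram–Schmidt (RBGS) process and derived GMRES, FOM and Rayleigh–Ritz (RR) methods from it. See [7] for a survey.

These methods are justified when $\Theta$ nearly preserves norms on $\operatorname{range}(Q)$. In exact arithmetic this subspace does not depend on $\Theta$, so a number of rows nearly proportional to $m$ is enough. The same is shown in [1, 2] for the finite-precision factorization of a numerically full-rank matrix given in advance. For the computed Krylov space the property is expected to hold [2, Section 3.3], and its proof is left open in [2, Section 7]. It is still a hypothesis in recent rounding error analyses such as [11].

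In this article we ask whether the sketch size from exact arithmetic even has the right order of magnitude. For the subsampled randomized Hadamard transform (SRHT), the sketch reported in the experiments of [2], it does not. With $t$-bit significands we prove the following.

- The embedding property can fail with probability $0.98$ when $k$ is as large as $c\,m^2t/\log m$. Here $n$ is polynomial in $m$ and $\operatorname{cond}(A)\le3$ (Theorem 3.2).
- It holds with high probability, for every input and block size, once $k\ge Cm^2t\log^4n$ (Theorem 3.4 and Remark 3.5).

The first statement is the main result. The iteration feeds about $m^2t/2$ bits of information on $\Theta$ into the basis, through the orthogonalization coefficients. We construct a matrix whose rounding errors turn these bits into a vector in the kernel of $\Theta$.

It is known that an adaptive adversary can defeat a linear sketch [4, 5, 12]. Those attacks use at least of order $k$ queries, whereas our iteration handles about $\sqrt k$ vectors or fewer, and its input is fixed beforehand. We borrow three ideas. Floating-point linear maps can perform nonlinear computation [9], and even universal computation [14]. Indicators of binary subspaces are bad vectors for subsampled Hadamard matrices [3]. Finally, Theorem 3.4 is an instance of the description-length argument of adaptive data analysis [8]. To our knowledge, the recovery of a kernel vector of an SRHT from so few vectors is new, as is its realization by the Arnoldi iteration.

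The rest of this section fixes notation and recalls the algorithm. Section 2 constructs the matrix. Section 3 states the two theorems, and Section 4 applies them to GMRES and RR. The proofs are collected in Section 5, and Section 6 concludes.

### 1.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v(c)$ for an entry of a vector, and $M(c,:)$ for a row of a matrix. The first $j$ columns of $M$ form $M_j$. For a triangular matrix, $M_j$ is the leading $j\times j$ block. Absolute values and inequalities between matrices are entrywise, and $\log=\log_2$.

The unit roundoff is $u=2^{-t}$. Asymptotic notation refers to $m\to\infty$, and its constants may depend on the parameter $K$ introduced below. We write $O_*(x)$ for a quantity whose norm is at most $n^Cx$ for large $m$, where $C$ depends only on the implementation of the algorithm.

### 1.2 Randomized Arnoldi process

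With block size one, the RBGS-Arnoldi algorithm of [2] reads as follows.

**Algorithm 1** (randomized Arnoldi). For $j=1,\dots,m$:

1. Set $w_j=b$ if $j=1$, and $w_j=Aq_{j-1}$ otherwise. Compute $p_j=\Theta w_j$.
2. Compute $r_j=\arg\min_y\|S_{j-1}y-p_j\|$.
3. Compute $q_j'=w_j-Q_{j-1}r_j$.
4. Compute $r_{jj}=\|\Theta q_j'\|$ or, in the one-synchronization variant, $r_{jj}=\|p_j-S_{j-1}r_j\|$.
5. Compute $q_j=q'_j/r_{jj}$ and $s_j=\Theta q_j$.

From now on $W,Q,P,S$ denote the matrices of *computed* vectors. The $r_j$ and $r_{jj}$ form an upper triangular matrix $R$, and $H$ is $R$ without its first column. The a posteriori tests of [2] are based on
$$\Delta=\|I-S^{\mathrm T}S\|_{\mathrm F},\qquad \tilde\Delta=\|P-SR\|_{\mathrm F}/\|P\|_{\mathrm F}.$$

### 1.3 Random sketching

A matrix $\Theta$ is an *$\varepsilon$-embedding* for a subspace if $|\|\Theta y\|^2-\|y\|^2|\le\varepsilon\|y\|^2$ on that subspace.

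Let $n$ be a power of two. We identify the indices $0,\dots,n-1$ with $\mathbb F_2^{\log n}$ and add them bitwise. The SRHT is
$$\Theta_{i,a}=k^{-1/2}\chi_i(a)\sigma_a,$$
where the Walsh characters $\chi_i$ and the signs $\sigma_a$ are independent and uniform. Note that $\|\Theta\|\le\sqrt n$.

If the characters are drawn without replacement, then $\Theta$ is an $\varepsilon$-embedding for a fixed $d$-dimensional subspace with probability at least $1-\delta$, provided that
$$k\ge2(\varepsilon^2-\varepsilon^3/3)^{-1}\big(\sqrt d+\sqrt{8\ln(6n/\delta)}\big)^2\ln(3d/\delta);\tag{1.1}$$
see [17] and [1, (2.2b)]. The two sampling models differ by at most $k^2/n$ in total variation. This is $o(1)$ in our construction, so the lower bound applies to both.

### 1.4 Rounding to a grid

We use a classical device from accurate summation [16]. Let $\eta$ be a power of two, let $\rho\in[0.4,0.42]$ be a floating-point number, and let $|s|\le2^{t-4}\eta$. Then
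$$\operatorname{fl}\big(\operatorname{fl}(s+2^{t+1}\eta\rho)-2^{t+1}\eta\rho\big)\ \text{ is a multiple of }\eta\text{ nearest to }s.\tag{1.2}$$
Indeed, both $2^{t+1}\eta\rho$ and $s+2^{t+1}\eta\rho$ lie in $[2^{t-1}\eta,2^t\eta)$. The floating-point numbers in this interval are the multiples of $\eta$, and the subtraction is exact.

## 2 A matrix that recovers the sketch

Fix a power of two $K\ge8$. Let $m$ be large, and let the integers $t,k$ satisfy
$$C_0\log m\le t\le m/10,\qquad m\log^4m\le k\le c_0m^2t/\log m.\tag{2.1}$$
Let $n$ be the power of two in $(m^{C_1}/2,m^{C_1}]$. The constants are chosen in this order: $C_1\ge8$ large, $c_0\le1$ small, and $C_0\ge1/c_0$ large. The last choice makes every term $O_*(u^{1/4})$ below smaller than $1/n$. Put
$$\alpha=n^{-3},\qquad h=\alpha u,\qquad t'=\lfloor t/2\rfloor,\qquad\nu=2^{-t'},\qquad L=\lfloor t/(36\log n)\rfloor.$$

The run will have three phases. The first $m/2$ iterations collect sketched inner products. The following ones compute a kernel vector of $\Theta$ at a magnitude below $u$. The last $O(t)$ iterations double this vector until it dominates.

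### 2.1 Recovery of a kernel vector

Let $\mathcal V$ and $\mathcal U$ be the initial segments of the index set whose sizes are the powers of two in $[100k,200k)$ and $(m/16,m/8]$, respectively. Let $\mathcal C$ consist of the multiples of $|\mathcal U|$ in $\mathcal V$, so that $\mathcal V=\mathcal U\oplus\mathcal C$. We call the powers of two in $\mathcal V$ its *generators*.

Let $\chi$ be the character of $\mathcal V$ with $\chi(s)=\sigma_0\sigma_s$ for every generator $s$. Define
$$\xi(a)=\sigma_0\sigma_a\chi(a),\qquad G(a,a')=k\langle\Theta e_a,\Theta e_{a'}\rangle\qquad(a,a'\in\mathcal V).$$
We regard $\xi$ as a vector supported on $\mathcal V$. It equals $1$ at $0$ and at the generators.

**Algorithm 2** (recovery of $\xi$).

1. Set $\xi(0)=1$. For nonzero $a\in\mathcal U\cup\mathcal C$, let $s$ be the highest generator occurring in $a$, let $a'=a+s$, and set
$$\xi(a)=\xi(a')\operatorname{sign}\big(G(s,a)G(0,a')+G(s,a')G(0,a)\big).$$
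2. For each nonzero $c\in\mathcal C$, form the following functions of $a\in\mathcal U$:
$$\phi(a)=\xi(a)\xi(c)G(a,c),\qquad\psi(a)=\xi(a)\sum_{a'\in\mathcal U}G(a,c+a').$$
3. Divide the Walsh–Hadamard transform of $\psi$ by that of $\phi$, with $0/0=0$. Invert the transform, and take the signs of the result as $\xi(c+\cdot)$.

**Proposition 2.1.** *With probability at least $0.99-o(1)$, we have $\Theta\xi=0$ and Algorithm 2 returns $\xi$.*

*Proof.* See Section 5. ∎

The algorithm only needs the sketched inner products between two families of vectors:

- the *left probes* $e_a$, where $a\in\mathcal U$ or $a$ is a generator;
- the *right probes* $e_a$ for $a\in\mathcal U\cup\mathcal C$, and the indicators of the cosets $c+\mathcal U$ for $c\in\mathcal C$.

There are at most $m/8+O(\log m)$ left probes. For small $c_0$, there are at most $m/8+6400k/m\le Lm/5$ right probes.

### 2.2 Tracks

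We group the coordinates into cycles, called *tracks*, and name a coordinate by its track and its position. In increasing order of index we place:

- an *output track* $o_a$ for each $a\in\mathcal V$, with positions $1,\dots,2m$, arranged so that $(o_a,m)=a$ and the coordinates at each fixed position form a coset of $\mathcal V$;
- three *clock tracks* $z_1,z_2,z_3$, with positions $1,\dots,m-1$;
- one *wire* for each gate of Section 2.3, with positions $1,\dots,2m$;
- three more clock tracks $z_4,z_5,z_6$;
- unused coordinates, one of which is denoted by $*$.

Define the integer $\ell$ by
$$\lambda:=2^{\ell+1}\alpha h\sqrt{6|\mathcal V|}\in[4K,8K),$$
and put $J=m-\ell$. Then $t\le\ell\le2t$, $2^\ell=O_*(1/u)$ and $J\ge4m/5$.

Let $\Pi$ be the weighted permutation that advances each track cyclically by one position and fixes the unused coordinates. Its weights are $1$, except that the steps $(o_a,i)\to(o_a,i+1)$ with $J\le i<m$ have weight $2$.

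We pack the probes into vectors $g_j$. For $2\le j\le m/4$, let $g_j$ be $\alpha$ times a left probe. For $m/4<j\le m/2$, let $g_j=\sum_{l=1}^L\alpha^{2l}\pi_{j,l}$, where the $\pi_{j,l}$ are right probes. Every probe is used, spare slots are filled with zeros, and all other $g_j$ vanish. Set
$$b_j=\sum_{l=1}^6e_{(z_l,j)},\quad v_j=b_j+g_j\quad(j<m),\qquad b=b_1,\qquad v_m=b+K^{-1}e_*,$$
$$\Gamma=\sum_{j=1}^{m-2}(g_{j+1}-\Pi g_j)\,e_{(z_1,j)}^{\mathrm T}.$$

For $i\le m/4<j\le m/2$, the number $k\langle\Theta v_i,\Theta v_j\rangle$ has an expansion in $1,\alpha,\dots,\alpha^{2L+1}$ with integer coefficients of modulus at most $km<1/(2\alpha)$. Such an expansion is unique. The coefficient of $\alpha^{2l+1}$ is $k\langle\Theta g_i/\alpha,\Theta\pi_{j,l}\rangle$. Hence the sketched Gram matrix of $v_1,\dots,v_{\lfloor m/2\rfloor}$ contains all the input of Algorithm 2.

### 2.3 Gates

We next define a matrix $E$. A *gate at time $j$* is the row of $E$ indexed by position $j+1$ of the gate's own wire. There are two kinds. Their nonzero entries are listed from left to right.

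A *sampler* with parameters $i\le j$ and $l$:

| column | $(z_1,i)$ | $(z_2,j)$ | $(z_3,j)$ | $(z_4,i)$ |
|---|---|---|---|---|
| entry | $-2^lh$ | $2\alpha$ | $-2\alpha$ | $2^lh$ |

A *comparator* with input wires $\omega_1,\omega_2$ (in either order) and coefficients $(\kappa_0,\kappa_1,\kappa_2)$:

| column | $(z_1,j)$ | $(z_2,j)$ | $(z_3,j)$ | $(\omega_1,j)$ | $(\omega_2,j)$ | $(z_4,j)$ | $(z_5,j)$ | $(z_6,j)$ |
|---|---|---|---|---|---|---|---|---|
| entry | $2h$ | $2\alpha$ | $-2\alpha$ | $\nu\kappa_1$ | $\nu\kappa_2$ | $\nu h\kappa_0$ | $4\alpha$ | $-4\alpha$ |

If the two inputs coincide, their entries are added.

**Proposition 2.2.** *Let $q$ be a floating-point vector whose six clock tracks agree, with $\rho=q(z_1,j)\in[0.4,0.42]$. Multiply a gate at time $j$ by $q$, summing from left to right.*

*(a) If $X=q(z_1,i)$ satisfies $|X|\le1$, and $0\le l\le t'$, then the sampler returns $h(2^lX-N_l)(1+O(u))$, where $N_l$ is an integer nearest to $2^lX$.*

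*(b) Suppose that the inputs $q(\omega_1,j)$ and $q(\omega_2,j)$ are $O(h)$, and put $s=\kappa_0\rho+(\kappa_1q(\omega_1,j)+\kappa_2q(\omega_2,j))/h$. The comparator returns $2h$ if $s\ge1/3$, and $0$ if $s\le-1/3$.*

*Proof.* See Section 5. ∎

We read $2h$ as true and $0$ as false. A comparator with coefficients $(8,-1,-1)$ is then a NAND gate. The remainders $\varphi_l=2^lX-N_l$ satisfy
$$2\varphi_l-\varphi_{l+1}=N_{l+1}-2N_l\in\{-1,0,1\}.$$
Thus the comparators $(-1,\pm2,\mp1)$, applied to two consecutive samplers, test whether this signed digit of $X$ is $\pm1$. Both uses tolerate relative errors $o(1)$ in the inputs.

We install samplers for all $i\le j\le m/2$ and $0\le l\le t'$, and the digit tests at time $\lfloor m/2\rfloor+1$. They feed a NAND circuit that does the following.

1. It forms the upper triangular matrix $\tilde X$ with entries $\sum_{l<t'}2^{-l-1}(N_{l+1}-2N_l)$, using the digits sampled for each pair $(i,j)$.
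2. It computes $k(\tilde X\tilde X^{\mathrm T})^{-1}$ and rounds the entries to multiples of $\alpha^{2L+1}$.
3. It extracts the coefficients described in Section 2.2 and runs Algorithm 2.
4. It outputs the bits $[\xi(a)=1]$ and $[\xi(a)=-1]$ for every $a\in\mathcal V$.

Integer arithmetic and exact inversion of integer matrices have Boolean circuits of polynomial size and polylogarithmic depth [6]. Our data consist of $m^{O(1)}$ numbers of $O(m)$ bits each. So the circuit has size $m^{O(1)}$ and depth $\log^{O(1)}m$, with absolute exponents. We choose $C_1$ so that all tracks fit into $n$ coordinates.

The layers of the circuit are placed at successive times, except that the output gates are placed at time $J-2$. The wires provide the necessary delays. Let $\gamma_a^+$ and $\gamma_a^-$ be the coordinates, at position $J-1$, to which the two output gates for $a$ write. Row $(o_a,J)$ of $E$ has the entries $\alpha$ and $-\alpha$ in columns $\gamma_a^+$ and $\gamma_a^-$. All remaining rows of $E$ vanish.

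### 2.4 The matrix

We take
$$A=\Pi+\Gamma+E+K^{-1}e_*e_{(z_1,m-1)}^{\mathrm T}.\tag{2.2}$$
This matrix depends on $m,t,k,K$, but not on the realization of $\Theta$. The four terms have disjoint supports. Their entries are floating-point numbers, since $6L\log n<t$.

The singular values of $\Pi$ are $1$ and $2$, and $\|\Gamma+E\|\le4\alpha n=4/n^2$. As $K\ge8$, it follows that $\operatorname{cond}(A)\le3$. In exact arithmetic the opposite entries of each gate cancel on $v_j$, so that
$$Av_j=v_{j+1}+Ev_j=v_{j+1}+O_*(u)\qquad(j<m).\tag{2.3}$$

## 3 Stability analysis

### 3.1 Assumptions

The lower bound concerns an ordinary implementation of Algorithm 1.

**Assumptions 3.1.**

(a) The matrices $A,W,Q$ are stored in binary floating point with $t$-bit significands. Rounding is to nearest, with ties to even. Underflow and overflow are ignored until Remark 3.5. Each entry of $Aq_j$ is accumulated from left to right in this precision.

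(b) Step 3 and the division in step 5 use a unit roundoff at most $u$, and apply the same deterministic sequence of operations to every row.

(c) Sketches, small products and norms are computed with errors $O_*(u)$ relative to the norms of their inputs. The solver in step 2 has relative backward error $O_*(u)$.

These conditions allow both the single-precision-level and the multi-precision algorithms of [2], for instance with a Householder solver. Standard bounds [13, Section 3.5 and Theorem 8.5] give
$$\begin{aligned}D_j&:=Q_jR_j-W_j,&|D_j|&\le4mu\,|Q_j||R_j|,\\F_j&:=[w_2,\dots,w_{j+1}]-AQ_j,&|F_j|&\le2nu\,|A||Q_j|.\end{aligned}\tag{3.1}$$

### 3.2 Failure of the embedding property

**Theorem 3.2.** *There are constants $C_0,C_1,c_0>0$ with the following property. Fix a power of two $K\ge8$, let $m$ be sufficiently large, and let $t,k$ satisfy (2.1). Then there are $n\le m^{C_1}$, a floating-point matrix $A\in\mathbb R^{n\times n}$ with $\operatorname{cond}(A)\le3$, and $b\in\{0,1\}^n$ such that, under Assumptions 3.1, the following hold together with probability at least $0.98$ over the $k\times n$ SRHT $\Theta$.*

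*(i) $\Theta$ is a $(1/\log m)$-embedding for the exact Krylov space $\mathcal K_m(A,b)$.*

*(ii) Algorithm 1 does not break down, $\operatorname{cond}(W)=O(1)$, and*
$$\Delta,\quad\tilde\Delta,\quad\|AQ_{m-1}-QH\|\quad\text{are all }O_*(u).$$

*(iii) $\|\Theta q_m\|=1+O_*(u)$, while $\|q_m\|\ge2K^2$ and $\operatorname{cond}(Q)\ge K^2$.*

*Proof.* See Section 5. ∎

Since $K$ is arbitrary, the $\varepsilon$-embedding property for $\operatorname{range}(Q)$ can be made to fail for any fixed $\varepsilon<1$. The range (2.1) always contains $k=m^2$, and it widens as the precision grows. By (ii), the failure is not caused by a near breakdown, and $\Delta,\tilde\Delta$ do not reveal it. The theorems of [2] are not contradicted, because they assume an embedding for the computed vectors.

**Remark 3.3.** Smaller sketches fail too. If $m\le k\le m\log^4m$ and $C_0\log m\le t\le\sqrt m$, then (2.1) holds with $\lceil m^{2/3}\rceil$ in place of $m$. The embedding is then lost at that earlier iteration.

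### 3.3 A sufficient sketch size

Consider now RBGS-Arnoldi with any block size, a starting block $B$, and $m$ columns in total. Suppose that the inter-block step is single-vector randomized Gram–Schmidt, or the explicit or implicit RCholeskyQR of [2]. Then $\Theta$ enters the formulas for $Q$ and $W$ only through $R$.

**Theorem 3.4.** *Fix $A$ and $B$, and let $0<\varepsilon,\delta<1$. Assume that the computed $Q,W$ are a deterministic function of $A,B$ and the computed $R$, and that each entry of $R$ is stored in $\tau$ bits. If*
$$k\ge C\varepsilon^{-2}\big(m^2\tau+\log(1/\delta)\big)\log^4n,$$
*then the probability that the algorithm returns a basis for which the SRHT is not an $\varepsilon$-embedding of $\operatorname{range}[Q,W,AQ]$ is at most $\delta+n^{-\ln^3n}$. Here $C$ is an absolute constant.*

*Proof.* See Section 5. ∎

**Remark 3.5.** Both theorems apply to the format with exponents in $[-10t,10t]$ and gradual underflow, for which $\tau=O(t)$. In the proof of Theorem 3.2 all quantities are $O_*(1)$, so there is no overflow. Underflow preserves exact zeros, equal rows and the cancellation of opposite terms. Otherwise it adds absolute errors $O_*(u^{10})$, while the smallest error terms retained in the proof are $O_*(u^2)$. For polynomial $n$, the two theorems therefore locate the threshold within a factor $O(\log^5m)$.

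## 4 Consequences for randomized Krylov methods

### 4.1 Linear systems

Randomized GMRES returns $x=Q_{m-1}\eta$, where $\eta$ minimizes $\|H\eta-r_{11}e_1\|$. The minimum $\varrho$ serves as the residual estimate. We take these last operations to be exact.

**Corollary 4.1.** *On the event of Theorem 3.2,*
$$\varrho\le\|b\|/K\qquad\text{and}\qquad\|Ax-b\|\ge K\|b\|.$$

*Proof.* See Section 5. ∎

In exact arithmetic, with the same $\Theta$, part (i) of the theorem would give $\|Ax-b\|=(1+o(1))\varrho\le(1+o(1))\|b\|$.

### 4.2 Eigenvalue problems

Let $(\mu,\eta)$, with $\|\eta\|=1$, be an eigenpair of the leading square block of $H$. The randomized RR method estimates the residual by $|H(m,:)\eta|$. By Theorem 3.2(ii),
$$(A-\mu I)Q_{m-1}\eta=q_m\,H(m,:)\eta+O_*(u).$$
By (iii), the true residual of every Ritz pair is thus at least $2K^2$ times its estimate, up to an additive $O_*(u)$.

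## 5 Proofs of propositions and theorems

### Proof of Proposition 2.1

On $\mathcal V$ put $\chi_i'=\chi\chi_i$ and $f=\sum_i\chi'_i$. The $\chi_i'$ are independent uniform characters of $\mathcal V$, and they are independent of the signs $\sigma_a$. We have
$$\Theta_{i,a}=k^{-1/2}\sigma_0\chi'_i(a)\xi(a),\qquad G(a,a')=\xi(a)\xi(a')f(a+a').$$
Hence $\Theta\xi=0$ unless some $\chi_i'$ is trivial, which has probability at most $k/|\mathcal V|\le0.01$.

The argument of the sign in step 1 equals $\xi(a)\xi(a')(f(a)^2+f(a')^2)$. If $a'=0$, then $f(a')=k$. Otherwise $a$ and $a'$ are linearly independent, so $f(a)$ and $f(a')$ are independent sums of $k$ random signs. A sum of $N$ random signs vanishes with probability at most $N^{-1/2}$. Step 1 therefore fails with probability at most $(|\mathcal U|+|\mathcal C|)/k=o(1)$.

With the correct values from step 1, we have $\phi(a)=f(c+a)$, and $\psi$ is the convolution of $\phi$ with $\xi_c:=\xi(c+\cdot)$. Before taking signs, step 3 thus yields $\xi_c-\Phi\xi_c$. Here $\Phi$ is the orthogonal projector onto the span of the characters of $\mathcal U$ at which the transform of $\phi$ vanishes.

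At a character $\theta$, this transform is proportional to the sum of $\chi_i'(c)$ over all $i$ with $\chi'_i|_{\mathcal U}=\theta$. By Chernoff's bound, each of these sums has at least $4\log^4m$ terms, except with total probability $me^{-\log^4m}$. Given the restrictions $\chi'_i|_{\mathcal U}$, the values $\chi'_i(c)$ are independent signs. The sums then vanish independently, each with probability at most $1/(2\log^2m)$. Hoeffding's inequality and a union bound over $c$ show that, with probability $1-o(1)$, every $\Phi$ has rank at most $|\mathcal U|/\log^2m$.

In that case the entries of $\Phi$ and the squared norms of its rows are at most $\log^{-2}m$ in modulus. The values $\xi_c(a)$ with $a\ne0$ are independent uniform signs, independent of $\Phi$. By Hoeffding's inequality,
$$\mathbb P\big(|(\Phi\xi_c)(a)|\ge1\big)\le2e^{-(\log^2m)/8}.$$
A union bound over at most $|\mathcal V|\le200m^3$ entries finishes the proof. ∎

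### Proof of Proposition 2.2

All coefficients that we use are powers of two up to sign, so the products are exact. Note that $2\alpha=2^{t+1}h$.

By (1.2), the first three terms of a sampler sum to $-hN_l$. Adding the fourth term gives (a).

The first three terms of a comparator sum to $h$, because $2h\rho\in[0.8h,0.84h]$. After the next three terms the partial sum is $h+\nu hs+O(uh)$. Since $u=o(\nu)$, it lies in $(h,2h)$ if $s\ge1/3$, and in $(0,h)$ if $s\le-1/3$. The last two terms round it to a multiple of $2h$, which gives (b). ∎

### Two auxiliary lemmas

The first lemma controls the sketched orthogonality without any embedding hypothesis.

**Lemma 5.1.** *Suppose that $W_j$ has been computed, with $\|W_j\|\le n$ and $\sigma_{\min}(\Theta W_j)\ge1/n$. Then iteration $j$ does not break down, and*
$$(\Theta Q_j)^{\mathrm T}\Theta Q_j=I+O_*(u),\qquad\|Q_j\|,\ \|R_j\|,\ \|R_j^{-1}\|\le n^3.$$

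*Proof.* We use induction on $i\le j$. Assume the three norm bounds for $i-1$, and that the singular values of $\Theta Q_{i-1}$ lie in $[1/2,2]$. Assumption 3.1(c) and least-squares perturbation theory give $r_i=(\Theta Q_{i-1})^\dagger\Theta w_i+O_*(u)$. Hence $d=\Theta(w_i-Q_{i-1}r_i)$ satisfies $(\Theta Q_{i-1})^{\mathrm T}d=O_*(u)$.

By (3.1), $Q_{i-1}r_i$ is within $O_*(u)$ of $\operatorname{range}(W_{i-1})$, so $\|d\|\ge1/(2n)$. Both variants of step 4 give $r_{ii}=\|d\|+O_*(u)$, and therefore $\Theta q_i=d/\|d\|+O_*(u)$. The new column of $(\Theta Q_i)^{\mathrm T}\Theta Q_i-I$ is thus $O_*(u)$, with a bound independent of $i$.

The new columns of $Q_i$ and $R_i$ are $O_*(1)$, so $D_i=O_*(u)$. From $(\Theta Q_i)R_i=\Theta W_i+O_*(u)$ we obtain $\|R_i\|\le2n^{3/2}$ and $\|R_i^{-1}\|\le2n$. Then $\|Q_i\|\le3n^2$, which closes the induction. ∎

**Lemma 5.2.** *For the matrix (2.2), the six clock tracks of $w_j$ agree exactly, as do those of $q_j$. Both vectors vanish outside the following positions:*

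- *$[1,j]$ on a clock track;*
- *$[i+1,j]$ on the wire of a gate at time $i$;*
- *$[J,j]\cup[m,m+j]$ on an output track.*

*Proof.* The statement holds for $w_1=b$. The listed sets increase with $j$, so steps 3 and 5 preserve it by Assumption 3.1(b).

Consider the product $Aq_j$. The clock rows of $A$ are pure shifts, $\Pi$ advances positions by one, and $\Gamma$ writes only to output positions $m$ and $m+1$. If $j<i$, then a comparator at time $i$ reads only zeros, and a sampler at time $i$ adds two exactly opposite numbers. Finally, row $(o_a,J)$ reads only zeros when $j<J-1$. ∎

### Proof of Theorem 3.2

We use $A$ and $b$ from Section 2, and put $\varepsilon=1/\log m$. For $J\le i\le m$, let $\xi_i$ be the unit vector with entries $\xi(a)/\sqrt{|\mathcal V|}$ at the coordinates $(o_a,i)$. Thus $\xi_m$ is a multiple of $\xi$.

**The event.** We require the following.

- (E1) The conclusions of Proposition 2.1 hold. In particular, $\Theta\xi_m=0$.
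- (E2) $\Theta$ is an $\varepsilon$-embedding for $\mathcal K_m(A,b)$ and for $\operatorname{span}\{b_1,\dots,b_{m-1},e_*,\xi_J,\dots,\xi_{m-1}\}$.
- (E3) $\|\Theta y\|^2\le200\log m\,\|y\|^2$ whenever $y$ is supported on one coset of $\mathcal V$.

The second subspace in (E2) depends only on the signs $\sigma_a$ with $a\in\mathcal V$, and it is supported outside $\mathcal V$. It is therefore independent of the columns of $\Theta$ that act on it. By (1.1), (E2) has probability $1-o(1)$.

The squared norm of $\Theta$ on any coset of $\mathcal V$ equals $|\mathcal V|/k$ times the largest multiplicity among the restrictions $\chi_i|_{\mathcal V}$. This multiplicity reaches $r=\lceil\log m\rceil$ with probability at most $|\mathcal V|(k/|\mathcal V|)^r=o(1)$. Hence (E1)–(E3) hold with probability at least $0.98$. They include (i), and the rest of the proof is deterministic.

**A change of basis.** Define nested upper triangular matrices $T_j,T_j'$ and vectors $y_j$ by
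$$T_1'=1,\qquad T_j=R_jT_j',\qquad T'_{j+1}=\operatorname{diag}(1,T_j),\qquad Y_j=W_jT_j'.$$
Then $Q_jT_j=Y_j+D_jT'_j$ and $y_1=b$. Since $y_{j+1}=(AQ_j+F_j)T_je_j$, we have
$$y_{j+1}=Ay_j+f_{j+1},\qquad f_{j+1}=AD_jT'_je_j+F_jT_je_j.\tag{5.1}$$
The vectors $y_j$ inherit the supports in Lemma 5.2. We compare them with
$$\bar y_j=\begin{cases}b_j,&j<J,\\ b_j+2^{j-m}\lambda\xi_j,&J\le j<m,\\ b+K^{-1}e_*,&j=m.\end{cases}$$
The first $m-1$ of these are orthogonal, and the last is orthogonal to all but the first. It follows that the singular values of $\bar Y$ lie in $[1/(2K),5K]$.

We shall prove by induction on $j$ that
$$Y_j=(\bar Y+\lambda\xi_me_m^{\mathrm T})_j+\Xi_j,\qquad\|\Xi_j\|+\|\Theta\Xi_j\|=O(\log^{-1/2}m),\tag{5.2}$$
that the conclusions of Lemma 5.1 hold, and that
$$T_j^{\mathrm T}T_j=(\Theta Y_j)^{\mathrm T}\Theta Y_j+O_*(u)=\bar Y_j^{\mathrm T}\bar Y_j+o(1),\qquad\|T_j\|,\ \|T_j^{-1}\|\le6K.\tag{5.3}$$

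Assume all this for smaller indices. It suffices to prove (5.2). Indeed, (5.2), (E1) and (E2) show that $W_j=Y_j(T_j')^{-1}$ satisfies the hypotheses of Lemma 5.1. Then (5.3) follows from $Q_jT_j=Y_j+O_*(u)$.

For $i<j$, (3.1) gives $\|D_i(c,:)\|=O_*(u)\|Q_i(c,:)\|$ for every row $c$. Consequently,
$$\|Q_i(c,:)\|=O(\|Y_i(c,:)\|),\qquad|f_{i+1}(c)|\le O_*(u)\sum_{c'}|A_{cc'}|\,\|Y_i(c',:)\|.\tag{5.4}$$
In particular, $f_{i+1}=O_*(u)$. These estimates use only the fixed bounds $n^3$ and $6K$, so their constants do not grow during the induction.

**Step 1: coordinates that are not amplified.** Let a prime denote setting to zero the output positions $J,\dots,m-1$. By Lemma 5.2, these positions first influence another coordinate in the last product, through $(o_a,m-1)\to(o_a,m)$. For $i<j$ with $i\le m-2$, relations (2.3) and (5.1) therefore give
$$y'_{i+1}-v_{i+1}=\big(A(y'_i-v_i)\big)'+O_*(u).$$
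The vector $y'_i-v_i$ vanishes at the amplified positions and at $(z_1,m-1)$. On such vectors $A$ has norm at most $1+4/n^2$. Hence
$$y'_i=v_i+O_*(u)\qquad(i\le\min(j,m-1)).\tag{5.5}$$
If $j=m$, one more step shows that $y'_m$ equals $v_m+O_*(u)$, plus the vector with entries $2y_{m-1}(o_a,m-1)$ at the coordinates $(o_a,m)$.

In particular, all wire rows of $Y_j$ and $Q_{j-1}$ are $O_*(u)$.

**Step 2: amplified coordinates.** Put $\zeta_a(i)=y_i(\gamma_a^+)-y_i(\gamma_a^-)$, which is $O_*(u)$ by Step 1. For $J\le i<m$, consider the scaled rows $\eta_i=2^{J-i}Y_j((o_a,i),:)$.

By (5.1) and (5.4), $\eta_J$ is the row $\alpha\zeta_a$ shifted right by one place, up to $O_*(u^2)$. Likewise, $\eta_{i+1}$ is $\eta_i$ shifted by one place, up to $O_*(u)\|\eta_i\|$. Thus $\|\eta_i\|\le2\|\eta_J\|=O_*(u)$, and for $i\le j'\le j$,
$$y_{j'}(o_a,i)=2^{i-J}\big(\alpha\zeta_a(J-1+j'-i)+O_*(u^2)\big).\tag{5.6}$$

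Let $j_1=J+\lfloor\ell/2\rfloor$. For $j'\le j_1$, the right-hand side is $2^{\ell/2}O_*(u)=O_*(\sqrt u)$. Therefore
$$y_{j'}=v_{j'}+O_*(\sqrt u)\qquad(j'\le\min(j,j_1)).\tag{5.7}$$
For these indices $2^{j'-m}\le\sqrt u$ and $\|g_{j'}\|\le\alpha\sqrt n$. Since $\|\Theta\|\le\sqrt n$, this proves (5.2) when $j\le j_1$.

From now on $j>j_1$, so the induction hypothesis is available at $j_1$.

**Step 3: the circuit computes $\xi$.** In this step and the next, write $T=T_{j_1}$. By (5.3), (5.7) and (E2), we have $T^{\mathrm T}T=6I+O(\varepsilon)$. Hence $T=6T^{-\mathrm T}+O(\varepsilon)$ and $T^{-1}=T^{\mathrm T}/6+O(\varepsilon)$. Comparing upper and lower triangular parts, and using the positivity of the diagonal, we find that
$$\text{every row of }T-\sqrt6\,I\text{ and of }T^{-1}-I/\sqrt6\text{ has norm }O(\varepsilon).\tag{5.8}$$

Let $X=(q_{j'}(z_1,i))_{i,j'\le j_1}$. The clock rows of (5.5) give $XT=I+O_*(u)$, so
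$$X=T^{-1}+O_*(u).\tag{5.9}$$
As $1/\sqrt6\approx0.408$, the diagonal of $X$ lies in $[0.4,0.42]$, and all its entries have modulus below $1/2$.

By Lemma 5.2, position $j'$ of a wire is zero in $q_1,\dots,q_{j'-1}$. Iteration $j'$ therefore only divides this entry by $r_{j'j'}=T_{j'j'}/T_{j'-1,j'-1}$. So the value that a gate at time $i$ returns on $q_i$ reaches position $j'$ of $q_{j'}$ multiplied by
$$(T_{ii}/T_{j'j'})(1+O(m^2u))=1+O(\varepsilon).$$
By Proposition 2.2 and induction over the layers, every gate at time $i$ returns its intended value on $q_i$.

Since $N_0=0$, the entries of $\tilde X$ equal $2^{-t'}N_{t'}$, and they are within $2^{-t'}$ of those of $X$. By (5.9), (5.3) and (5.7),
$$k(\tilde X\tilde X^{\mathrm T})^{-1}=\big(k\langle\Theta v_i,\Theta v_{i'}\rangle\big)_{i,i'\le m/2}+O_*(\sqrt u).$$
We have $\alpha^{2L+1}\ge\alpha^{3L}\ge u^{1/4}$, so rounding recovers the required entries exactly. By (E1), the circuit outputs $\xi$.

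**Step 4: later outputs are small.** The output gates are also applied to $q_{j'}$ for $J-2<j'<j_1$, and we must bound the results.

The large terms of such a row cancel in exact arithmetic. They contribute a rounding error $O(u\alpha|X_{J-2,j'}|)=O(h|X_{J-2,j'}|)$. The other clock terms have the same order. The wire terms are $\nu O_*(u)=O_*(\sqrt u)h$. By (5.8) and (5.9), all these later outputs together have Euclidean norm $O(\varepsilon h)$. The earlier outputs vanish by Lemma 5.2. Thus
$$W_{j_1}(\gamma_a^+,:)-W_{j_1}(\gamma_a^-,:)=2h\,\xi(a)\,e_{J-1}^{\mathrm T}+O(\varepsilon h).$$
Multiplying by $T'_{j_1}$ and using (5.8), we obtain
$$\zeta_a(J-1)=2\sqrt6\,h\,\xi(a)+O(\varepsilon h),\qquad\zeta_a(i)=O(\varepsilon h)\quad(J\le i\le j_1).\tag{5.10}$$

**Step 5: end of the induction.** For $J\le j'\le j$, consider the part of $y_{j'}-v_{j'}$ at output position $j'-d\ge J$, where $d\ge0$. By (5.6), (5.10), the last case of Step 1 and the definition of $\lambda$, this part equals

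- $2^{j'-m}\lambda(\xi_{j'}+O(\varepsilon))+O_*(u)$ if $d=0$;
- $O(2^{j'-m-d}\lambda\varepsilon)+O_*(u)$ if $1\le d\le\ell/2$;
- $O_*(\sqrt u)$ if $d>\ell/2$, where we use only $\zeta_a=O_*(u)$.

The errors containing $\varepsilon$ sum geometrically over $j'$ and $d$ to $O(\varepsilon)$. Each is supported on one coset of $\mathcal V$, so by (E3) the norms of their sketches sum to $O(\varepsilon\sqrt{\log m})$. All other errors, as well as the vectors $g_{j'}$, remain negligible after multiplication by $\|\Theta\|\le\sqrt n$. Together with Step 1, this proves (5.2) and completes the induction.

**Step 6: conclusion.** Now write $T=T_m$ and $T'=T'_m$. The vector $\xi_m$ is orthogonal to the columns of $\bar Y$, so (5.2) gives $\operatorname{cond}(Y)=O(1)$. Hence $\operatorname{cond}(W)=O(1)$. The other claims in (ii), and $\|\Theta q_m\|=1+O_*(u)$, follow from Lemma 5.1, (3.1) and Assumption 3.1(c).

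By (5.3),
$$T_{mm}\le\|T(e_m-e_1)\|=1/K+o(1).$$
We have $Q=YT^{-1}+O_*(u)$, and $\bar Y$ vanishes on $\mathcal V$. The restriction of $q_m$ to $\mathcal V$ is therefore $\lambda\xi_m/T_{mm}+o(1)$, whose norm is at least $4K^2-o(1)$. Since $\|q_1\|=1+o(1)$, we also get $\operatorname{cond}(Q)\ge\|q_m\|/\|q_1\|\ge K^2$. ∎

### Proof of Theorem 3.4

We use two published results on the restricted isometry property (RIP).

- The matrix $k^{-1/2}(\chi_i(a))$ has the RIP of order $s$ and level $\varepsilon'$ with probability at least $1-n^{-\ln^3n}$, provided that $k\ge C(\varepsilon')^{-2}s\ln^4n$ [10, Theorem 12.31].
- Let a matrix have the RIP of order $s\ge40\ln(4N/\delta)$ and level $\varepsilon''/4$. After its columns are multiplied by independent random signs, it preserves the squared norms of $N$ fixed vectors within a factor $1\pm\varepsilon''$, with probability at least $1-\delta$ [15, Theorem 3.1].

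There are at most $2^{\tau m(m+1)/2}$ possible matrices $R$. Each determines a subspace $\operatorname{range}[Q,W,AQ]$ of dimension at most $3m$, and the list of these subspaces does not depend on $\Theta$. Choose a $1/4$-net of at most $9^{3m}$ points in the unit sphere of each. The total number $N$ of points satisfies $\ln N=O(m^2\tau)$.

Apply the two results with $\varepsilon''=\varepsilon/2$ and $\varepsilon'=\varepsilon/8$. The norm of a quadratic form is at most twice its largest modulus on a $1/4$-net. Hence $\Theta$ is an $\varepsilon$-embedding for every subspace in the list, including the computed one. ∎

### Proof of Corollary 4.1

Write $(-1,\eta^{\mathrm T})^{\mathrm T}=T'\beta$, so that $\beta$ ranges over the vectors with $\beta_1=-1$. By (5.3), uniformly in $\beta$,
$$\|H\eta-r_{11}e_1\|=\|T\beta\|=(1+o(1))\|\bar Y\beta\|.$$
The choice $\beta=e_m-e_1$ gives $\varrho\le(1+o(1))/K\le\|b\|/K$, since $\|b\|=\sqrt6$.

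The minimizer therefore satisfies $\|\beta\|=O(1)$ and $\sqrt6\,|\beta_m-1|\le(1+o(1))/K$. In particular, $\beta_m\ge3/4$. By (3.1), $Ax-b=Y\beta+O_*(u)$. By (5.2), the restriction of this vector to $\mathcal V$ is $\lambda\beta_m\xi_m+o(1)$. Its norm is at least $3K-o(1)\ge K\|b\|$. ∎

## 6 Concluding remarks

For the SRHT, the embedding property of the computed Krylov space cannot be guaranteed at the sketch sizes that suffice in exact arithmetic. Up to logarithmic factors, the number of rows needed in the worst case equals the number of bits in the Hessenberg matrix. This remains so for well-conditioned matrices and for runs far from breakdown.

The counterexample is asymptotic, its constants are large, and its matrix is built for the purpose. We do not claim that such failures occur in applications, or in float32 or float64 at practical sizes. The result shows that a guarantee for smaller Hadamard sketches needs an additional ingredient. One possibility is the certification by a second, independent sketch proposed in [1, 2], which would expose the large norm of $q_m$.

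The lower bound uses block size one, the convolution structure of the SRHT, and deterministic rounding with a known summation order. It says nothing about dense Gaussian or Rademacher sketches, or about stochastic rounding. We also leave open how the threshold depends on the block size.

## References

[1] O. Balabanov and L. Grigori. Randomized Gram–Schmidt process with application to GMRES. *SIAM J. Sci. Comput.* 44 (2022). arXiv:2011.05090.

[2] O. Balabanov and L. Grigori. Randomized block Gram–Schmidt process for the solution of linear systems and eigenvalue problems. arXiv:2111.14641.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

[4] Y. Cherapanamjeri and J. Nelson. On adaptive distance estimation. *NeurIPS*, 2020.

[5] E. Cohen and U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

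[6] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64 (1985).

[7] J.-G. de Damas, L. Grigori, I. Simunec and E. Timsit. Randomized orthogonalization and Krylov subspace methods: principles and algorithms. arXiv:2512.15455.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[9] J. Foerster. Nonlinear computation in deep linear networks. OpenAI blog, 2017.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] L. Grigori, D. Kressner, N. Shao and I. Simunec. Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions. arXiv:2601.10248.

[12] M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

[13] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

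[14] G. Hwang, W. Lee, Y. Park, S. Park and F. Saad. Floating-point neural networks are provably robust universal approximators. *CAV*, 2025. arXiv:2506.16065.

[15] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.* 43 (2011).

[16] S. M. Rump, T. Ogita and S. Oishi. Accurate floating-point summation part I: faithful rounding. *SIAM J. Sci. Comput.* 31 (2008).

[17] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3 (2011).
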